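# Minimax Edge-preserving Denoising of Image Sequences under a Spatio-temporal Covariance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yi and Qiu (2021) proved that a jump-preserving smoother of an image sequence is pointwise consistent when the noise is exponentially mixing and has six moments. We assume only that the noise covariances are bounded in absolute value by a nonnegative positive definite function $R$ of the space-time lag. Consistent denoising at continuity points is then possible if and only if the average of $R$ over all lags tends to zero. We next consider Hölder intensities separated by a $C^2$ edge surface that has no junctions and whose jumps are bounded below. The minimax risk at distance $d$ from the edge is governed by the average of $R$ over a plate of radius $\sqrt d$ and half-thickness $d$ parallel to the edge, provided that $d$ exceeds a multiple of an explicit grid resolution. One estimator, which uses the regularity constants but neither $R$ nor the edge, attains our lower bound apart from an interpolation term. It does so within a logarithmic factor for every $R$, and within a constant factor when the averages of $R$ decay polynomially. We also bound the integrated risk, and show how the motion of an edge relative to the noise changes the optimal rate.

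**Keywords:** Bandwidth selection; Correlated noise; Image sequence; Jump regression analysis; Lattice points; Minimax risk; Moving edges

## 1. Introduction

Satellites, microscopes and medical scanners record the same scene many times. Pooling neighboring frames reduces noise, but two things limit the gain. Object boundaries move, so a pixel may belong to different objects in different frames. The noise may also persist over time, as with sensor patterns or drifting haze. This paper studies the accuracy that can be reached when both effects are present.

Jump regression analysis (JRA) preserves edges by smoothing on one side of them (Gijbels et al. 2006, Qiu 2009). Yi and Qiu (2021) extended this approach to image sequences. Their main result, Theorem 3, gives pointwise convergence in probability, without a rate, under exponential mixing and a sixth moment. It has to be read for points off the edges, since the value at an unobserved edge point has no effect on the data. Near an edge, their analysis treats distances comparable to the bandwidth, which is of larger order than $N^{-1/5}$ for $N$ observations.

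Optimal rates near edges have mostly been studied for independent noise. Korostelev and Tsybakov (1993) developed the minimax theory and showed that a regular grid limits the worst-case accuracy to one pixel. Arias-Castro et al. (2012) analyzed adaptive filters on such grids. Polzehl and Spokoiny (2003) obtained pointwise adaptive bounds near edges, and Kim and Ohn (2026) treated piecewise smooth boundaries under random design, both with logarithmic factors. For a single image, Hall and Raimondo (1998) showed that sub-pixel accuracy depends on arithmetic properties of the edge slope. For correlated Gaussian noise in one dimension, see Wang (1996) and Johnstone and Silverman (1997). We know of no earlier matching bounds for edges in image sequences under a general space-time covariance bound.

We strengthen the theorem of Yi and Qiu in three ways, using a new estimator.

- Their noise assumption is replaced by a necessary and sufficient condition on the covariance bound (Theorem 1).
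- For regular edges, consistency is replaced by finite-sample upper and lower bounds that depend on the distance to the edge, its direction and its velocity (Theorems 2–4).
- The upper bounds hold for a data-driven procedure that needs no information about the correlation.

Section 2 describes the model and the estimator. Section 3 states the results and works out two examples. Section 4 discusses limitations, and Appendix A contains the proofs.

## 2. Materials and Methods

Subsection 2.1 defines the model and an estimator with a given bandwidth. Subsection 2.2 removes the need to choose that bandwidth.

### 2.1. JRA model and its estimation

A point of $\mathbb R^3$ has two spatial coordinates and one time coordinate. Let
$$\Lambda=n_x^{-1}\mathbb Z\times n_y^{-1}\mathbb Z\times n_t^{-1}\mathbb Z,\qquad N=n_xn_yn_t,\qquad n_{\min}=\min(n_x,n_y,n_t).$$
We observe
$$Z_x=f(x)+\varepsilon_x,\qquad x\in\Lambda\cap(0,1]^3. \tag{1}$$
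Let $R:\Lambda\to[0,\infty)$ be positive definite, meaning that it is the covariance function of some stationary field, and let $R(0)>0$. It may depend on the grid in any way. The class $\mathcal E(R)$ consists of all noise fields with
$$E\varepsilon_x=0,\qquad |\operatorname{Cov}(\varepsilon_x,\varepsilon_y)|\le R(x-y). \tag{2}$$
By the covariance inequality of Davydov (1968), exponential mixing with bounded sixth moments implies (2) with $R(i/n_x,j/n_y,k/n_t)=C\rho^{|i|+|j|+|k|}$ for some $\rho<1$. Thus (2) includes the setting of Yi and Qiu.

For the results on rates, fix $\alpha\ge1$ and $M\ge10$, and put $\mu=1/M$. The class $\mathcal F(M)$ consists of the functions
$$f=f_+I(G>0)+f_-I(G\le0)$$
on $\mathbb R^3$ with the following properties.

1. The partial derivatives of $f_\pm$ of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $M$. Those of the highest order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$.
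2. $G$ is $C^2$, with $|\nabla G|\le M$ and $\|D^2G\|\le M$. The edge surface $J=\{G=0\}$ is nonempty.
3. Wherever $|G|\le\mu$, we have $|\nabla G|\ge\mu$ and $|f_+-f_-|\ge\mu$.

The surface $J$ may have several components. Its unit normal is $\nu(q)=\nabla G(q)/|\nabla G(q)|$.

We now define the estimator at a point $p$. Let
$$Q_h=[-h,h]^3,\qquad a=10^{-5}M^{-2},\qquad h_0=a/50,\qquad \eta=1/100.$$
Let $A(x)$ be the mean of the observations in $x+Q_{h_0}$, with empty means set to zero. Fix a finite set $\mathcal D$ of unit vectors that comes within $1/10$ of every unit vector. Complete each $v\in\mathcal D$ to an orthonormal frame $(e_1,e_2,v)$.

**Step 1: a rough direction.** Accept $v\in\mathcal D$ if
$$|A(p+ae+av)-A(p+ae-av)|>\mu/2\quad\text{for all } e\in\{\pm2e_1,\pm2e_2\}.$$
If no direction is accepted, put $s=0$ and go to Step 3. Otherwise take the first accepted $v$, and put $A_\pm=A(p\pm2av)$.

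**Step 2: the side of the edge.** Give the point $p+u_1e_1+u_2e_2+zv$ the coordinates $(u,z)$. Put $r_j=2a\,2^{-j}$ and $w_j=2a\,4^{-j}$. We construct planes $z=\ell_j(u)$, starting from $\ell_0=0$. Stage $j$ is as follows.

- If $|\ell_j(0)|>w_j$, stop with $s=-\operatorname{sign}\ell_j(0)$. Failing that, if $w_j<1/N$, stop with $s=1$.
- For $u_0\in\{(0,0),(r_j,0),(0,r_j)\}$ and integers $|i|\le300$, form the *probe*
$$\{(u,z):\ |u-u_0|_\infty\le\eta r_j,\ \ |z-\ell_j(u)-i\eta w_j|\le\eta w_j\}. \tag{3}$$
Let $i(u_0)$ be the smallest $i$ whose probe has a mean closer to $A_+$ than to $A_-$, or $0$ if there is none.
- Pass a plane through the three heights $\ell_j(u_0)+i(u_0)\eta w_j$. Round its intercept to a nearest multiple of $\eta w_j$, and its slopes to nearest multiples of $\eta w_j/r_j$. The result is $\ell_{j+1}$.

**Step 3: one-sided smoothing.** Fit a polynomial of degree $\lceil\alpha\rceil-1$ by least squares to the data in $p+4hsv+Q_h$. Its value at $p$ is $\widehat f_h(p)$.

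One-sided smoothing comes from the JRA papers cited above. Windows whose thickness is the square of their width are standard for $C^2$ edges (Korostelev and Tsybakov 1993, Donoho 1999). Step 2 resembles the successive refinement used in sequential designs (Korostelev 1999), although here the design is fixed. Its purpose is to keep the number of relevant averages bounded at each scale, so that second moments suffice.

### 2.2. Parameter selection

Suppose that $h\ge K_\alpha/n_{\min}$ for a large constant $K_\alpha$, and that the window in Step 3 lies in $(0,1]^3$. The rescaled Gram matrix is then a Riemann sum close to that of the uniform distribution on a cube. So, for each possible window $T$, the fitted value is $\sum_{y\in\Lambda\cap T}l_yZ_y$, where the weights reproduce polynomials of the fitted degree and
$$|l_y|\le C/\#T. \tag{4}$$
Here $\#T$ is the number of points of $\Lambda$ in $T$. If $f\in\mathcal F(M)$ and $T$ lies on the same side of $J$ as $p$, Taylor's formula bounds the bias by $Lh^\alpha$, where $L=L(\alpha,M)$.

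Let $h_i=2^{-i}h_0$, and let $i_*$ be the last index with $h_i\ge K_\alpha/n_{\min}$. Put $y_{i_*+1}=0$. For $i=i_*,\dots,0$, define
$$y_i=\text{the point of }\big[\widehat f_{h_i}(p)-Lh_i^\alpha,\ \widehat f_{h_i}(p)+Lh_i^\alpha\big]\text{ nearest to }y_{i+1}. \tag{5}$$
The final estimator $\widehat f(p)$ is $y_0$ truncated to $[-M,M]$. Its only tuning constants are $\alpha$ and $M$.

Rule (5) is related to those of Lepski (1990) and Goldenshluger and Nemirovski (1997), with the roles of bias and noise exchanged. Here the bias bound is known and the variance is not.

## 3. Results

### 3.1. Statistical Properties

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $M$. In particular, they do not depend on $R$ or on the grid.

A *body* is a compact convex set $P=-P$ with nonempty interior. Define
$$V(P)=\frac1{\#P}\sum_{x\in\Lambda\cap P}R(x).$$
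For a unit vector $\nu$ and $0<w\le1$, define the *plate*
$$P(\nu,w)=\{x:\ |x\cdot\nu|\le w,\ |x\times\nu|\le\sqrt w\},$$
and write $V(\nu,w)=V(P(\nu,w))$. With $\Lambda^*=n_x\mathbb Z\times n_y\mathbb Z\times n_t\mathbb Z$, the *grid resolution* in direction $\nu$ is
$$\delta(\nu)=\max_{\xi\in\Lambda^*\setminus\{0\}}\min\{|\xi|^{-1},\,|\xi\times\nu|^{-2}\}. \tag{6}$$
Let $\xi_\nu$ be a maximizer.

**Proposition 1.** *Let $P,P'$ be bodies and let $k\ge1$.*

*(i) If $P\subset kP'$, then $V(P')\le C_kV(P)$.*

*(ii) There is an absolute constant $K$ with the following property. Call $P$ thick if $\max_{x\in P}\xi\cdot x\ge K$ for all nonzero $\xi\in\Lambda^*$. If $P$ is thick, then $\#(x+P)\asymp N\operatorname{vol}(P)$ for every $x$. If also $x+P\subset T\subset(x+kP)\cap(0,1]^3$ and $|l_y|\le k/\#T$, then every $\varepsilon\in\mathcal E(R)$ satisfies*
$$\operatorname{Var}\Big(\sum_{y\in\Lambda\cap T}l_y\varepsilon_y\Big)\le C_kV(P).$$

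*(iii) We have $\frac12N^{-1/2}\le\delta(\nu)\le1/n_{\min}$. For $\delta(\nu)\le w\le1$ and nonzero $\xi\in\Lambda^*$,*
$$\max_{x\in P(\nu,w)}\xi\cdot x\ge(w/\delta(\nu))^{1/2}.$$

Part (i) is a version of Wiener's doubling principle for nonnegative positive definite functions (cf. Shapiro 1975). The count in (ii) is a form of the classical flatness principle, which Bárány and Larman (1998) applied to caps of a ball.

The next proposition shows that $V(P)$ also measures how well noise can hide a signal. The *affinity* of two laws is $\int\min(dP_0,dP_1)$.

**Proposition 2.** *Let $g$ vanish outside a translate of a body $P$, and let $|g|\le b$. There is $\varepsilon\in\mathcal E(R)$, vanishing wherever $g$ does, such that the laws of $\varepsilon$ and $g+\varepsilon$ on the design have affinity at least $c\min\{1,V(P)/b^2\}$. If $V(P)\gtrsim b^2$, this noise can be taken Gaussian.*

The first theorem gives the exact condition for consistency. It makes no assumption on the edges.

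**Theorem 1.** *Let $n_{\min}\to\infty$.*

*(a) Let $f$ be any function that is continuous at $p\in(0,1)^3$. If $h\to0$, $hn_{\min}\to\infty$ and $V(Q_h)\to0$, then $E(\widehat f_h(p)-f(p))^2\to0$ uniformly over $\mathcal E(R)$. Such bandwidths exist whenever $V(Q_1)\to0$.*

*(b) If $V(Q_1)\not\to0$, no estimator converges in probability to $f(p)$, uniformly over $\mathcal E(R)$, for both $f\equiv0$ and $f\equiv1$.*

The next two theorems are the main results. Put $W=[\mu,1-\mu]^3$ and
$$\Psi=\sup_{0<h\le1}\min\{h^{2\alpha},V(Q_h)\},\qquad \overline\Psi=\inf_{0<h\le1/2}\Big\{h^{2\alpha}+\int_h^1V(Q_r)\frac{dr}r\Big\}.$$

**Theorem 2.** *There is $C_0=C_0(\alpha,M)$ such that the following holds when $n_{\min}\ge C$. Let $f\in\mathcal F(M)$, $\varepsilon\in\mathcal E(R)$ and $p\in W$. Put $d=\min\{\operatorname{dist}(p,J),1/2\}$, and let $\nu$ be the normal at a point of $J$ nearest to $p$. If $d\ge C_0\delta(\nu)$, then*
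$$E(\widehat f(p)-f(p))^2\lesssim\overline\Psi+n_{\min}^{-2\alpha}+\int_d^1V(\nu,w)\frac{dw}w. \tag{7}$$

Let $\mathcal F(p,\nu,d)$ consist of the $f\in\mathcal F(M)$ for which $p+d\nu$ or $p-d\nu$ is a point of $J$ nearest to $p$. Define
$$\mathcal R(p,\nu,d)=\inf_{\widetilde f}\ \sup_{f\in\mathcal F(p,\nu,d),\ \varepsilon\in\mathcal E(R)}E(\widetilde f(p)-f(p))^2.$$
The estimators in this infimum may use $R$, $\nu$ and $d$.

**Theorem 3.** *For every $p\in W$, every unit vector $\nu$ and every $0<d\le1/2$,*
$$\mathcal R(p,\nu,d)\gtrsim\Psi+\min\{1,V(\nu,d)\}. \tag{8}$$
*If $d\le c\delta(\nu)$ and $\operatorname{dist}(\xi_\nu\cdot p,\mathbb Z)\ge1/4$, then $\mathcal R(p,\nu,d)\ge1/4$, even without noise.*

The last condition on $p$ holds on half of the unit cube. So the restriction on $d$ in Theorem 2 cannot be relaxed, uniformly in $p$, by more than a constant factor.

To compare (7) and (8), put $h=2\Psi^{1/(2\alpha)}$. If $h>1/2$ or $V(\nu,d)\ge1$, the lower bound is of order one and $\widehat f$ attains it. Otherwise the definition of $\Psi$ gives $V(Q_h)\le\Psi$. Proposition 1(i) then gives $\overline\Psi\lesssim\Psi\log(e/\Psi)$, and bounds the integral in (7) by $CV(\nu,d)\log(1/d)$. Hence, under the conditions of Theorem 2 and for **every** $R$,
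$$E(\widehat f(p)-f(p))^2\lesssim\big[\Psi+\min\{1,V(\nu,d)\}+n_{\min}^{-2\alpha}\big]\log N. \tag{9}$$
The factor $\log N$ can be replaced by a constant depending on $C',\gamma>0$ if
$$V(Q_r)\le C'(h/r)^\gamma V(Q_h)\ \ (h\le r\le1),\qquad V(\nu,w)\le C'(d/w)^\gamma V(\nu,d)\ \ (d\le w\le1). \tag{10}$$
The interpolation term $n_{\min}^{-2\alpha}$ is $O(\Psi)$ if $R(0)\gtrsim1$ and $N\le n_{\min}^5$, because $V(Q_{1/n_{\min}})\gtrsim R(0)n_{\min}^3/N$. Under these conditions, (8) is the exact minimax order, and ignorance of $R$, $\nu$ and $d$ costs only a constant factor.

For the integrated risk, combine the effects of the grid and the noise in
$$\Delta(\nu)=\sup\{w\in(0,1]:\ w\le\delta(\nu)\ \text{ or }\ V(\nu,w)\ge1\}.$$
Given $f\in\mathcal F(M)$ and $0<\theta\le\mu/2$, let $\mathcal N_\theta(f)$ be the set of $f'\in\mathcal F(2M)$ whose edges are close to $J$ in the following sense. The difference $G'-G$ is supported in disjoint balls with centers $q_i\in J$ and radii at most $\Delta_i^{1/2}$, where $\Delta_i=\Delta(\nu(q_i))$. On the $i$th ball, $\|D^k(G'-G)\|\le\theta\Delta_i^{1-k/2}$ for $k=0,1,2$.

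**Theorem 4.** *Let $f\in\mathcal F(M)$ and $n_{\min}\ge C$, and write $dS$ for area on $J$. For every $\varepsilon\in\mathcal E(R)$,*
$$E\int_W(\widehat f-f)^2\lesssim\overline\Psi+n_{\min}^{-2\alpha}+\int_{J\cap[0,1]^3}\Big\{\Delta(\nu)+\int_{\Delta(\nu)}^1V(\nu,w)\,dw\Big\}dS. \tag{11}$$
*Conversely, with $W'=[2\mu,1-2\mu]^3$,*
$$\inf_{\widetilde f}\ \sup_{f'\in\mathcal N_\theta(f),\ \varepsilon\in\mathcal E(R)}E\int_W(\widetilde f-f')^2\ge c_\theta\Big\{\Psi+\int_{J\cap W'}\Delta(\nu)\,dS\Big\}. \tag{12}$$

### 3.2. Two Examples

The first example has noise with correlation length $\lambda$, correlation time $\tau$ and drift velocity $U\in\mathbb R^2$. An edge with spatial unit normal $e$ and normal speed $\beta$ has space-time normal $\nu\propto(e,-\beta)$. Its speed relative to the noise is $\beta_*=|\beta-U\cdot e|$.

**Corollary 1.** *For a spatial lag $x'$ and a time lag $t$, let*
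$$R(x',t)=\sigma^2\exp\{-|x'-tU|^2/\lambda^2-t^2/\tau^2\}.$$
*Assume that $1/n_{\min}\le\lambda\le\tau\le1$, $1\le\sigma\le1/\lambda$, $|U|\le1$, $|\beta|\le1$ and $n_{\min}\ge C$. For $p\in W$ and $C_0\lambda\le d\le1/2$,*
$$\mathcal R(p,\nu,d)\asymp\Psi+\min\Big\{1,\ \frac{\sigma^2\lambda^2}{d^{3/2}+d^2/\tau+\beta_*d}\Big\},$$
*where*
$$\Psi\asymp\min\big\{(\sigma^2\lambda^2)^{\alpha/(\alpha+1)},\ (\sigma^2\lambda^2\tau)^{2\alpha/(2\alpha+3)}\big\}.$$
*The estimator $\widehat f$ attains this order for all these parameter values simultaneously.*

Consider persistent noise, $\tau=1$, with $\sigma\lambda\to0$ and $d$ in the stated range. If the edge travels with the noise, consistent denoising is possible exactly when $d\gg(\sigma\lambda)^{4/3}$. If its relative speed is of order one, the condition becomes $d\gg(\sigma\lambda)^2$. Motion helps because it carries the edge through fresh noise.

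The second example uses the covariance bound implied by the assumptions of Yi and Qiu. Write $\nu'$ for the spatial part of $\nu$.

**Corollary 2.** *Let $R(i/n_x,j/n_y,k/n_t)=\sigma^2\rho^{|i|+|j|+|k|}$, where $\sigma>0$ and $0<\rho<1$ are fixed and may enter the constants. Let $n_x=n_y=n$ be large, with $n^{2/3}\le n_t\le n^2/\log^4n$. For $p\in W$ and $C_0\delta(\nu)\le d\le1/2$,*
$$\mathcal R(p,\nu,d)\asymp N^{-2\alpha/(2\alpha+3)}+\frac1{Nd^2}.$$
*Next, let $M$ be large enough, and consider the $f\in\mathcal F(M)$ with $|\nu'|\ge\mu$ on $J\cap[0,1]^3$. The minimax integrated risk over $W$ has order $N^{-2\alpha/(2\alpha+3)}+E_N$, where*

*(a) $E_N=n^{-1}$ if there is no further restriction;*

*(b) $E_N=n^{-4/3}$ if $\nu'/|\nu'|$ is required to have density at most $M$ on the circle;*

*(c) $E_N=n^{-1}n_t^{-1/2}$ if $\nu$ is required to have density at most $M$ on the sphere.*

*The densities are those of the image of area measure on $J\cap[0,1]^3$. The estimator $\widehat f$ attains all these orders.*

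For a given surface and large $M$, condition (b) holds if the edge curves in the frames have nonvanishing curvature. The oscillating circle simulated by Yi and Qiu is an example. Condition (c) holds if $J$ has nonvanishing Gaussian curvature. The exponent in (b) is the single-image exponent that Hall and Raimondo (1998) reached up to a logarithm. Among the three classes, only in (c) do extra frames reduce the worst-case edge error.

## 4. Conclusion

Under the covariance bound (2), the error at a point near a regular edge has two parts. Averages of $R$ over cubes control the estimation of the intensity. Averages over tangent plates control the choice of side, down to the grid resolution $\delta(\nu)$. Neither the correlation nor the edge has to be known.

The results have several limitations.

- The rates require known $\alpha$ and $M$, and they do not cover neighborhoods of junctions or of vanishing jumps. However, $\widehat f(p)$ uses only data within distance $30a$ of $p$, so Theorem 2 applies whenever $f$ agrees there with a member of $\mathcal F(M)$.
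- The lower bounds are worst cases over $\mathcal E(R)$. A particular noise law, such as a stationary Gaussian one, may allow a smaller risk.
- We do not know whether the logarithm in (9) is needed when (10) fails. The bounds (11) and (12) need not match when $V(\nu,w)$ decays slowly.
- The numerical constants were chosen for the proofs and would need tuning in practice.

## Appendix A

Throughout, $B(x,r)$ is a Euclidean ball. We fix a smooth function $\phi$ supported in $B(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on $B(0,1/2)$.

### Appendix A.1 Proof of Proposition 1

A translate of $kP$ is covered by $C_k$ translates of $P/2$. Each of these contains at most $\#P$ lattice points, since their differences lie in $P$. Thus
$$\#(x+kP)\le C_k\#P. \tag{A1}$$

(i) Since $R\ge0$, (A1) gives $V(P')\le C_kV(kP')$. So we may assume that $P\subset P'$. The form
$$\mathcal Q(m)=\sum_{x,y}m(x)m(y)R(x-y)$$
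is convex, translation invariant, and monotone on nonnegative $m$. Let $m$ and $m'$ be the uniform probability measures on $\Lambda\cap P/2$ and $\Lambda\cap3P'$. Convexity gives
$$\mathcal Q(m*m')\le\mathcal Q(m)\le\frac{\#P}{\#(P/2)}V(P)\lesssim V(P).$$
On $\Lambda\cap2P'$ we have $m*m'=1/\#(3P')$. Keeping only the pairs with $x\in P'$ and $x-y\in P'$ gives
$$\mathcal Q(m*m')\ge\Big(\frac{\#P'}{\#(3P')}\Big)^2V(P')\gtrsim V(P').$$

(ii) By John's ellipsoid theorem, a linear change of variables gives $B(0,1)\subset P\subset B(0,2)$. The transformed dual lattice is $K/2$-separated, so $\sum_{\xi\ne0}|\xi|^{-4}\lesssim K^{-4}$. Let $D$ be the density of the transformed lattice. For $\psi=\phi$ and $\psi=\phi(\cdot/4)$, Poisson summation shows that the sum of $\psi(y-x)$ over the lattice points $y$ equals $D\{\int\psi+O(K^{-4})\}$. Since $\phi\le I_P\le\phi(\cdot/4)$, the count follows for large $K$.

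The variance is at most $k^2(\#T)^{-1}\sum_{x\in\Lambda\cap2kP}R(x)$. Since $\#T\gtrsim\#P$, (A1) and (i) bound this by $C_kV(P)$.

(iii) Nonzero dual vectors have length at least $n_{\min}$, which gives the upper bound. Consider the centered box with half-sides $N^{1/4},N^{1/4},N^{1/2}$, the last along $\nu$. Its volume is $8N$, so by Minkowski's theorem it contains a nonzero $\xi\in\Lambda^*$. Both $|\xi|$ and $|\xi\times\nu|^2$ are at most $2\sqrt N$, which gives the lower bound. Finally, for $w\le1$,
$$\max_{x\in P(\nu,w)}\xi\cdot x=w|\xi\cdot\nu|+\sqrt w\,|\xi\times\nu|\ge\max\{w|\xi|,\sqrt w\,|\xi\times\nu|\}. \tag{A2}$$
By (6), the right side is at least $(w/\delta(\nu))^{1/2}$ when $w\ge\delta(\nu)$. ∎

### Appendix A.2 Proof of Proposition 2

Let $g$ vanish outside $x_0+P$. Put $F=\Lambda\cap2P$ and
$$R_1(x)=R(x)\,\#(F\cap(F+x))/\#F.$$
This is a product of positive definite functions, so it is positive definite. It is supported in $4P$, and $0\le R_1\le R$. For $x\in\Lambda\cap P$, the intersection contains $\Lambda\cap P$. Hence
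$$\Sigma:=\sum_xR_1(x)\gtrsim\#P\cdot V(P).$$

Let $Y$ be a centered Gaussian field on $\Lambda$ with covariance $R_1$, and put
$$Y_*=\Sigma^{-1}\sum_{y\in\Lambda\cap(x_0+5P)}Y_y.$$
Then $\operatorname{Cov}(Y_*,Y_x)=1$ for $x\in\Lambda\cap(x_0+P)$, and
$$\operatorname{Var}Y_*\le\#(x_0+5P)/\Sigma\lesssim1/V(P).$$

Let $\pi=\min\{1,V(P)/b^2\}$. Tilting the law of $Y$ by a density proportional to $\exp(b\sqrt\pi\,Y_*)$ shifts $Y$ by $b\sqrt\pi$ on $x_0+P$. The Kullback–Leibler divergence of this tilt is $\pi b^2\operatorname{Var}(Y_*)/2\le C$. The tilt changes the law of $X=gY/(b\sqrt\pi)$ into that of $g+X$. Two laws with divergence at most $C$ have affinity at least $e^{-C}/2$ (Tsybakov 2009, Lemma 2.6).

Independently of $Y$, let $\varepsilon=X$ with probability $\pi$, and let $\varepsilon=0$ otherwise. Its covariance is $g(x)g(y)R_1(x-y)/b^2$, so $\varepsilon\in\mathcal E(R)$. The required affinity is at least $\pi e^{-C}/2$. If $V(P)\gtrsim b^2$, the same argument works with $\pi=1$. ∎

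### Appendix A.3 Proof of Theorem 1

(a) Whatever happens in Steps 1 and 2, the window in Step 3 is one of at most $1+2|\mathcal D|$ fixed cubes in $B(p,6h)$. Let $\zeta(h)$ be the largest value of $|\sum l_y\varepsilon_y|$ over these cubes. By (4) and Proposition 1(ii),
$$E\zeta(h)^2\lesssim V(Q_h). \tag{A3}$$
The weights sum to one, so
$$|\widehat f_h(p)-f(p)|\le C\sup_{x\in B(p,6h)}|f(x)-f(p)|+\zeta(h).$$
This proves convergence. For $1/n_{\min}\le h\le1$, nonnegativity of $R$ gives $V(Q_h)\lesssim h^{-3}V(Q_1)$. So $h=\max\{V(Q_1)^{1/4},n_{\min}^{-1/2}\}$ is suitable when $V(Q_1)\to0$.

(b) Apply Proposition 2 with $P=Q_1$ and $g=I_{[0,1]^3}$. The two data laws have affinity bounded away from zero along a subsequence. Hence no test distinguishes them consistently. ∎

### Appendix A.4 Proof of Theorem 2

Let $q$ be the chosen nearest edge point, and put $H(x)=(x-q)\cdot\nu$. The vector $p-q$ is parallel to $\nu$. Taylor's formula for $G$ gives
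$$|H(x)|>M^2|x-q|^2\quad\Longrightarrow\quad\operatorname{sign}G(x)=\operatorname{sign}H(x). \tag{A4}$$

Call a set *pure* if $G$ has a constant nonzero sign on it. Call it *good* if its noise mean is at most $\mu/10$ in absolute value. All sets used below lie in $B(p,30a)$, where $f_\pm$ differ from $f_\pm(p)$ by at most $\mu/100$. If $d\le3a$, then $|f_+(p)-f_-(p)|\ge0.99\mu$. So the means of two good pure sets differ by at most $0.22\mu$ if they are on the same side. If $d\le3a$ and they are on opposite sides, the means differ by at least $0.77\mu$.

We first follow the procedure on the assumption that all cubes of Step 1 and all probes encountered are good. We then bound the probability that this fails.

*Step 1.* If $d>3a$, all the cubes are on one side, and no direction is accepted. Suppose that $d\le3a$. The cubes lie in $B(q,6a)$ and have radius less than $a/20$. By (A4), a cube with center $x$ is pure whenever $|H(x)|>a/10$.

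If $d\le a/10$, take $v\in\mathcal D$ with $|v-\nu|\le1/10$. Then $\pm H(p+ae\pm av)\ge0.69a$ for all four $e$, so $v$ is accepted. Consequently, if no direction is accepted, then $d>a/10$, and $p+Q_h$ is pure for all $h\le h_0$.

Now let $v$ be accepted. Reversing the signs of $\nu$, $H$ and $G$ if necessary, assume that $\nu\cdot v\ge0$. For no $e$ can the two compared cubes be pure and on the same side. Therefore
$$d+2a\max_i|\nu\cdot e_i|\le a\,\nu\cdot v+a/10. \tag{A5}$$
As $|\nu|=1$, this forces $\nu\cdot v\ge3/4$ and $d\le1.1a$. The tangent plane at $q$ is thus a graph $z=\ell_*(u)$ with
$$|\ell_*(0)|\le2a,\qquad|\nabla\ell_*|_\infty\le1,\qquad H=(\nu\cdot v)(z-\ell_*(u)).$$
Also $\pm H(p\pm2av)\ge0.4a$. So $A_+$ and $A_-$ are means over pure cubes on the positive and negative sides, respectively.

*Step 2.* We show by induction that
$$|\ell_j(0)-\ell_*(0)|\le w_j,\qquad|\nabla\ell_j-\nabla\ell_*|_\infty\le w_j/r_j. \tag{A6}$$
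This holds for $j=0$. Suppose that it holds at a stage where the procedure does not stop. Then $d\le|\ell_*(0)|\le2w_j$.

For the probe with indices $(u_0,i)$, put $y=\ell_j(u_0)-\ell_*(u_0)+i\eta w_j$. By (3) and (A6), every point $x=(u,z)$ of the probe satisfies
$$|z-\ell_*(u)-y|\le3\eta w_j,\qquad|x-q|\le12r_j.$$
Since $r_j^2=2aw_j$, we have
$$M^2|x-q|^2\le288M^2aw_j<\tfrac34\eta w_j.$$
By (A4), the probe is on the positive side if $y>4\eta w_j$, and on the negative side if $y<-4\eta w_j$. In both cases the comparison with $A_\pm$ identifies its side correctly.

As $i$ varies, $y$ runs from at most $-w_j$ to at least $w_j$ in steps of $\eta w_j$. So the selected $y$ lies in $[-4\eta w_j,5\eta w_j]$. After interpolation and rounding, the intercept error is at most $6\eta w_j\le w_{j+1}$. Each slope error is at most $10\eta w_j/r_j\le w_{j+1}/r_{j+1}$. This proves (A6).

The first stopping rule applies as soon as $w_j<d/2$, if not earlier. Proposition 1(iii) gives $d/2\ge1/N$ for $C_0\ge4$, so the second rule is never used. At the stop, (A6) shows that $\ell_j(0)$ and $\ell_*(0)$ have the same sign. Hence $sH(p)=d$.

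*Step 3.* For $h\le h_0$ and $x\in p+4hsv+Q_h$,
$$sH(x)\ge d+3h-\sqrt3\,h>M^2(d+6h)^2\ge M^2|x-q|^2.$$
Also $sH(p)=d>M^2d^2$. By (A4), every smoothing window is on the same side as $p$. Whether or not a direction was accepted, we thus have
$$|\widehat f_{h_i}(p)-f(p)|\le Lh_i^\alpha+\zeta(h_i),\qquad0\le i\le i_*. \tag{A7}$$

*Probability of failure.* For each $j$ with $w_j\ge d/2$, let $\mathcal T_j$ be the family of all probes (3) formed from

- a direction $v\in\mathcal D$ satisfying (A5), with $\nu$ oriented so that $\nu\cdot v\ge0$, and
- a plane $\ell_j$ that satisfies (A6), has $|\ell_j(0)|\le w_j$, and has coefficients on the rounding grid, with $\ell_0=0$.

This family is deterministic and has at most $C$ members. By the induction above, (A7) holds if the cubes of Step 1 and all members of these families are good.

Let $T\in\mathcal T_j$ have center $x_T$. The slope bound in (A6) and the identity $r_j=(2aw_j)^{1/2}$ give
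$$x_T+cP(\nu,w_j)\subset T\subset x_T+CP(\nu,w_j).$$
Since $w_j\ge C_0\delta(\nu)/2$, Proposition 1(iii) shows that $cP(\nu,w_j)$ is thick when $C_0$ is large. By parts (i) and (ii), the noise mean over $T$ has variance $\lesssim V(\nu,w_j)$. Likewise, each cube of Step 1 has variance $\lesssim V(Q_1)$. Chebyshev's inequality bounds the probability that (A7) fails by
$$CV(Q_1)+C\sum_{j:\,w_j\ge d/2}V(\nu,w_j)\lesssim\int_d^1V(\nu,w)\frac{dw}w. \tag{A8}$$
The last step applies Proposition 1(i) on the intervals $[1/2,1]$ and $[2w_j,8w_j]$.

*Bandwidth rule.* Under (A7), the $i$th interval in (5) has its left end at most $f(p)+\zeta(h_i)$ and its right end at least $f(p)-\zeta(h_i)$. Hence
$$|y_i-f(p)|\le\max\{|y_{i+1}-f(p)|,\zeta(h_i)\}.$$
We also have $|y_i-f(p)|\le2Lh_i^\alpha+\zeta(h_i)$. Together these give, for every $i\le i_*$,
$$|\widehat f(p)-f(p)|\le2Lh_i^\alpha+\max_{k\le i}\zeta(h_k).$$
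Given $0<h\le1/2$, take the largest $i\le i_*$ with $h_i\ge\min(h,h_0)$. By (A3) and Proposition 1(i), the right side has second moment
$$\lesssim h^{2\alpha}+n_{\min}^{-2\alpha}+\int_h^1V(Q_r)\frac{dr}r.$$
When (A7) fails, the error is at most $2M$. Adding (A8) and minimizing over $h$ proves (7). ∎

### Appendix A.5 Proof of Theorem 3

We use Le Cam's two-point argument. If the data laws under $f_0$ and $f_1$ have affinity $\pi$, the average of the two risks of any estimator is at least
$$\pi\,(f_0(p)-f_1(p))^2/4. \tag{A9}$$
This follows by integrating $(y-f_0(p))^2+(y-f_1(p))^2\ge(f_0(p)-f_1(p))^2/2$ against the minimum of the two laws.

Write $x=p+u+z\nu$ with $u\perp\nu$, and put
$$G_0=z+d,\qquad G_1=z+d-2d\,\phi\big(u/(K_1\sqrt d)\big),\qquad f_i=I(G_i>0).$$
For a large absolute constant $K_1\ge4$, both $f_i$ belong to $\mathcal F(M)$. Their nearest edge points are $p-d\nu$ and $p+d\nu$, so both belong to $\mathcal F(p,\nu,d)$. We have $f_0(p)=1$ and $f_1(p)=0$, and $f_0-f_1$ vanishes outside $p+K_1P(\nu,d)$. Propositions 1(i) and 2, with (A9), give the lower bound $c\min\{1,V(\nu,d)\}$.

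Next compare $f_0$ with $f_0+ch^\alpha\phi((\cdot-p)/h)$. For small $c$ and all $h\le1$, this function is also in $\mathcal F(p,\nu,d)$. Proposition 2 with $P=Q_h$ gives the lower bound $c\min\{h^{2\alpha},V(Q_h)\}$. Taking the supremum over $h$ completes the proof of (8).

Finally, let $\delta=\delta(\nu)$. On $p+K_1P(\nu,d)$, (A2) gives
$$|\xi_\nu\cdot(x-p)|\le K_1\{d/\delta+(d/\delta)^{1/2}\}<1/4$$
when $d\le c\delta$. Lattice points satisfy $\xi_\nu\cdot x\in\mathbb Z$. Under the stated condition on $p$, the functions $f_0$ and $f_1$ therefore agree on $\Lambda$, and (A9) applies with $\pi=1$. ∎

### Appendix A.6 Proof of Theorem 4

*Upper bound.* At points with $d>3a$, Theorem 2 applies because $n_{\min}\ge C$, and the integral in (7) is $\lesssim V(Q_1)\lesssim\overline\Psi$.

Every other $p\in W$ has the form $q\pm d\nu(q)$, with a nearest point $q\in J\cap[0,1]^3$. The maps $(q,d)\mapsto q\pm d\nu(q)$ have bounded Jacobians. By the area formula, it suffices to integrate the pointwise bound over $d$ and then over $q$. For fixed $q$, write $\Delta=\Delta(\nu(q))$. The range $d\le C_0\Delta$ contributes $O(\Delta)$, since the error is bounded. On the remaining range (7) applies, and Fubini's theorem gives
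$$\int_\Delta^1\Big(\int_r^1V(\nu,w)\frac{dw}w\Big)dr\le\int_\Delta^1V(\nu,w)\,dw.$$
This proves (11).

*A lower-bound device.* We use Assouad's method (Tsybakov 2009). Suppose that the functions $g_i$ are nonzero on disjoint subsets of $W$. Suppose also that each comes with a noise field as in Proposition 2, with affinity at least $\pi_i$. The sum of independent copies of these fields is in $\mathcal E(R)$. Consider the signals $f_0+\sum_i\omega_ig_i$, with independent uniform $\omega_i\in\{0,1\}$. Conditioning on the other $\omega_k$ and integrating (A9) over $\{g_i\ne0\}$ shows that the average integrated risk is at least
$$\frac14\sum_i\pi_i\int g_i^2. \tag{A10}$$

For $h\le1$, take $f_0=f$ and $\asymp h^{-3}$ disjoint translates of $ch^\alpha\phi(4\,\cdot/h)$. The resulting signals lie in $\mathcal N_\theta(f)$. The bound (A10) is then $\gtrsim\min\{h^{2\alpha},V(Q_h)\}$. This gives the term $\Psi$ in (12).

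*One edge perturbation.* From now on, constants may depend on $\theta$. Choose $\kappa_0,\kappa_1,\kappa_2,\kappa_3>0$ in this order, each sufficiently small in terms of $M$, $\theta$ and its predecessors. Fix $q\in J\cap W'$, and write $\nu=\nu(q)$, $\Delta=\Delta(\nu)$ and $P=P(\nu,\Delta)$. Select $x_0\in q+\kappa_1P$ as follows.

- If $\Delta>\delta(\nu)$, take $x_0=q$. In this case $V(P)\gtrsim1$, by the definition of $\Delta$ and Proposition 1(i).
- If $\Delta=\delta(\nu)$, then $\max_{x\in P}\xi_\nu\cdot x\in[1,2]$ by (A2). So we can choose $x_0$ with $\operatorname{dist}(\xi_\nu\cdot x_0,\mathbb Z)\ge\kappa_1$.

Taylor's formula gives $|G(x_0)|\le C\kappa_1\Delta$. Define
$$G^0(x)=G(x)-G(x_0)\,\phi\Big(\frac{x-q}{\kappa_0\sqrt\Delta}\Big),\qquad G^1(x)=G^0(x)+\kappa_3\Delta\,\phi\Big(\frac{x-x_0}{\kappa_2\sqrt\Delta}\Big).$$
Both differ from $G$ only in $B(q,\kappa_0\sqrt\Delta)$. Both satisfy the derivative bounds defining $\mathcal N_\theta(f)$, because $\kappa_1/\kappa_0^2$ and $\kappa_3/\kappa_2^2$ are small. Since $\theta\le\mu/2$, the corresponding images lie in $\mathcal F(2M)$. They differ on the set
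$$F=\Big\{x:\ 0\le G(x_0)-G(x)<\kappa_3\Delta\,\phi\Big(\frac{x-x_0}{\kappa_2\sqrt\Delta}\Big)\Big\}.$$
On $F$ we have $|G|\le\mu$, so the absolute difference of the images lies between $\mu$ and $2M$.

In $B(q,\kappa_0\sqrt\Delta)$, the derivative of $G$ along $\nu$ lies in $[\mu/2,M]$. Hence every line parallel to $\nu$ that passes within $c\kappa_2\sqrt\Delta$ of $x_0$ meets $F\cap B(x_0,\kappa_2\sqrt\Delta/2)$ in length at least $\kappa_3\Delta/M$. It follows that $\operatorname{vol}(F)\gtrsim\Delta^2$.

For $x\in F$, we have $|x-x_0|\le\kappa_2\sqrt\Delta$ and
$$G(x)-G(x_0)=\nabla G(q)\cdot(x-x_0)+O(M\kappa_2\Delta).$$
Hence $F\subset x_0+C\kappa_2P$, with $C$ depending only on $M$. In the first case above, Proposition 2 supplies noise under which the two images have affinity at least $c$. In the second case, $|\xi_\nu\cdot(x-x_0)|\le2C\kappa_2<\kappa_1$ on $F$. Then $F$ contains no lattice point, and zero noise gives affinity one.

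*Many perturbations.* Apply the Vitali covering lemma to the balls $B(q,\kappa_0\Delta(\nu(q))^{1/2})$, $q\in J\cap W'$. It gives disjoint balls with centers $q_i$ such that each original ball meets a selected ball of at least half its radius. There are finitely many, because $\Delta\ge\frac12N^{-1/2}$.

Each $q\in J\cap W'$ then lies in some $B(q_i,3\kappa_0\Delta_i^{1/2})$ with $\Delta(\nu(q))\le4\Delta_i$. In this ball $J$ is contained in a graph of bounded slope, so its area there is $O(\Delta_i)$. Therefore
$$\int_{J\cap W'}\Delta(\nu)\,dS\lesssim\sum_i\Delta_i^2.$$
Make the two perturbations independently in each selected ball. Then (A10) is $\gtrsim\sum_i\Delta_i^2$, which proves (12). ∎

### Appendix A.7 Proof of Corollary 1

Write $R(x)=\sigma^2\exp(-\|x\|^2)$, and let $F$ be the unit ball of this norm. Let $P$ be $P(\nu,w)$ with $w\ge\lambda$, or $Q_h$ with $h\ge\lambda$. Both $P$ and $F$ contain a Euclidean ball of radius $c/n_{\min}$. By Proposition 1(ii) and (A1), $\#P\asymp N\operatorname{vol}(P)$.

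If $y$ lies in the grid cell of $x\in\Lambda$, then $\|x-y\|\le C$. So
$$e^{-2\|y\|^2}\lesssim e^{-\|x\|^2}\lesssim e^{-\|y\|^2/2}.$$
Since $\operatorname{vol}(P\cap kF)\le k^3\operatorname{vol}(P\cap F)$ for $k\ge1$, both outer functions have integrals of order $\operatorname{vol}(P\cap F)$ over any fixed multiple of $P$. Comparing sums with integrals and using Proposition 1(i), we get
$$V(P)\asymp\sigma^2\operatorname{vol}(P\cap F)/\operatorname{vol}(P).$$

Let $y_1$ and $y_2$ be the components of $x'-tU$ perpendicular and parallel to $e$. Up to bounded dilations, $F$ and $P(\nu,w)$ are
$$\{|y_1|,|y_2|\le\lambda,\ |t|\le\tau\}\quad\text{and}\quad\{|y_1|,|t|\le\sqrt w,\ |y_2-(\beta-U\cdot e)t|\le w\}.$$
Their intersection has volume of order $\lambda^2\min\{\sqrt w,\tau,w/\beta_*\}$. Similarly, $\operatorname{vol}(Q_h\cap F)\asymp\lambda^2\min\{h,\tau\}$. Thus
$$V(\nu,w)\asymp\frac{\sigma^2\lambda^2}{w^{3/2}+w^2/\tau+\beta_*w},\qquad V(Q_h)\asymp\frac{\sigma^2\lambda^2}{h^2+h^3/\tau}.$$

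Since $V(Q_\lambda)\asymp\sigma^2\ge1$, the balance between $h^{2\alpha}$ and $V(Q_h)$ occurs at $h\gtrsim\lambda$. This gives the stated order of $\Psi$, and shows that $\Psi\gtrsim n_{\min}^{-2\alpha}$. Condition (10) holds with $\gamma=1$, and $\delta(\nu)\le\lambda$. Theorems 2 and 3 complete the proof. ∎

### Appendix A.8 Proof of Corollary 2

Since $R$ is summable and $R(0)=\sigma^2$, we have $V(P)\asymp1/\#P$. Proposition 1 and (A1) give
$$V(Q_h)\asymp(Nh^3)^{-1}\ \ (h\ge1/n_{\min}),\qquad V(\nu,w)\asymp(Nw^2)^{-1}\ \ (w\ge\delta(\nu)).$$
The assumptions imply that $N\le n_{\min}^4$. Hence
$$\overline\Psi\asymp\Psi\asymp N^{-2\alpha/(2\alpha+3)}\gtrsim n_{\min}^{-2\alpha},$$
and the pointwise statement follows from Theorems 2 and 3.

Since $\delta\gtrsim N^{-1/2}$, we also have $\Delta\asymp\delta$ and $\int_\Delta^1V(\nu,w)\,dw\lesssim\delta$. By Theorem 4, it remains to estimate $\int\delta(\nu)\,dS$.

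*Upper bounds.* The area of $J\cap[0,1]^3$ is $O(1)$. Write $\xi=(\xi',\xi_t)$. Vectors with $\xi'=0$ contribute at most $M^2n_t^{-2}\lesssim N^{-1/2}$ to (6), and $N^{-1/2}\le n^{-4/3}$. Let $\delta'$ be the maximum in (6) over $\xi'\ne0$. Then $\delta'\le1/n$, which proves the bound in (a).

If $\delta'(\nu)>r$, some $\xi$ with $\xi'\ne0$ has $|\xi|<1/r$ and $|\xi\times\nu|<r^{-1/2}$. In case (b), the direction of $\nu'$ is then within an angle $Cr^{-1/2}/|\xi'|$ of $\pm\xi'$. So the area where $\delta'>r$ is
$$\lesssim\sum_{\xi'\in n\mathbb Z^2,\ 0<|\xi'|<1/r}\frac{r^{-1/2}}{|\xi'|}\lesssim n^{-2}r^{-3/2}.$$
Integrating over $r\ge n^{-4/3}$ gives $\int\delta'\,dS\lesssim n^{-4/3}$.

In case (c), for $r\le1/n$, that area is
$$\lesssim\sum_{\xi'\ne0,\ |\xi|<1/r}\frac1{r|\xi|^2}\lesssim\frac1{Nr^2}+\frac{\log(2/(nr))}{n^2r}.$$
The first term bounds the sum over $\xi_t\ne0$ by a three-dimensional integral. This comparison is valid because the cells of those vectors have volume $N$ and diameter $O(|\xi|)$. The second term bounds the planar sum over $\xi_t=0$. Integrating over $N^{-1/2}\le r\le1/n$ gives
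$$\int\delta'\,dS\lesssim N^{-1/2}+n^{-2}\log^2n\lesssim N^{-1/2}.$$

*Lower bounds.* Take $f_+=1$ and $f_-=0$. Let $G$ be a smoothly truncated signed distance to one of the following surfaces.

- For (a), use the plane on which the first coordinate is $1/2$. The vector $\xi=(n,0,0)$ gives $\delta\ge1/n$.
- For (b), use the static cylinder over the circle with center $(-19/2,1/2)$ and radius $10$. Minkowski's theorem in $n\mathbb Z^2$ gives a nonzero $\xi'$ whose components along and across $\nu'$ are at most $n^{4/3}$ and $n^{2/3}$ in absolute value. Hence $\delta\gtrsim n^{-4/3}$.
- For (c), use the sphere with center $(-19/2,1/2,1/2)$ and radius $10$. Here $\delta\ge\frac12N^{-1/2}$ by Proposition 1(iii).

For large $M$, these images lie in $\mathcal F(M/2)$. Apply (12) with $M/2$ in place of $M$ and a small fixed $\theta$. All perturbed surfaces have $|\nu'|\ge1/2$ in the unit cube. In (b), their time slices remain convex with curvature at least $1/20$. In (c), they remain convex with both principal curvatures at least $1/20$. The corresponding normal maps are therefore injective with Jacobians bounded below, so the density conditions hold for large $M$. Thus $\mathcal N_\theta(f)$ lies in the respective class, and (12) gives the three lower bounds. ∎
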